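# Superexponential Memory Lower Bounds for Linear Tracking Control of Polynomial Systems with Koopman Linear Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory is needed to track a target on a Koopman-linearizable system when no lifting functions are used. Data-driven predictive control (DDPC) has a dynamic regret guarantee in this setting once its initial trajectory is as long as the lifted dimension. For triangular polynomial systems with $n$ states and degree $d\ge2$, this dimension is at most $d^{n^2/2+O(n)}$. We give two lower bounds. First, we construct a stable system on which DDPC with a sufficiently exciting library has a sharp threshold of size $d^{n^2/2-O(n\log n)}$. For every prediction horizon of at least two, the worst-case regret is zero when the initial trajectory reaches this length, and grows linearly with time otherwise. Second, we construct a stable system on which every policy that is affine in the measured states pays constant regret per step until it has seen $d^{\Omega(n^2)}$ samples, even if it knows the dynamics. On an undamped version, a stable linear time-invariant controller needs order $d^{\Omega(n^2)}$ to avoid linear regret. On both versions, quadratic regression with no offline data has regret at most $n(n+1)$.

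## 1 Introduction

We consider online tracking for nonlinear systems that become exactly linear after lifting to a space of dimension $n_x$. Pai et al. (2026) showed that such systems can be controlled without knowing the dynamics or the lifting. Their controller, DDPC, predicts by combining recorded trajectories linearly, following Willems et al. (2005), Coulson et al. (2019) and Shang et al. (2024). With a sufficiently long prediction horizon $W$, its dynamic regret over $T$ steps is $\mathcal O(W^2\lambda^{2W}T)$ for some $\lambda<1$.

This guarantee replaces lifting functions with memory. At every step, DDPC conditions on an initial trajectory made of the last $T_{\rm ini}\ge n_x$ samples, and every recorded trajectory must be longer still. The requirement is mild in the two-state examples of Pai et al. (2026), who list weaker data conditions as a direction for future work. Since the full state is measured, one may hope that a memory polynomial in the state dimension suffices when the dynamics have low degree. We show that it does not, even for quadratic systems.

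**Our contributions.** We work with triangular polynomial systems with $n$ states and degree $d\ge 2$. This class contains the Koopman-linearizable examples of Pai et al. (2026), and $n_x\le 2^nd^{n(n-1)/2}$ on it (Proposition 3.1).

For an explicit stable cascade, we find the exact initial length that DDPC needs under lifted excitation (Theorem 4.1). It is the number of partitions of $d^{n-1}$ into powers of $d$, which is more than $n_x/2$ and equals $d^{n^2/2-O(n\log n)}$. For ten states and $d=2$, it exceeds thirty million. Any shorter initial trajectory causes linear regret, at a rate that does not vanish as $W$ grows.

We then show that no linear redesign avoids growth of this type (Theorem 5.1). On a second system that meets the assumptions of Pai et al. (2026), every policy that is affine in the measured states has worst-case regret at least $\frac18\min\{T-1,N-T_{\rm ini}\}$, where $N=d^{n^2/24-O(n\log n)}$. This covers DDPC with any fixed library and any quadratic regularization. Without damping, stable linear time-invariant (LTI) controllers of order up to $\sqrt N/\ln N$ have linear regret. A simple nonlinear policy has regret at most $n(n+1)$ on the same plants (Proposition 5.1).

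**Related works.** Three lines of research are closest to ours.

(i) **Exact Koopman embeddings.** Systems with an exact linear embedding consist of a linear controlled part driven by an autonomous part (Shang et al., 2026; Heeg and Worthmann, 2026). Triangular polynomial maps are standard examples (Brunton et al., 2016). De Oliveira et al. (2016) and Hark et al. (2019) linearize such maps and bound the size of the linearization, and Furter and Maubach (2007) study their linear recurrences. Proposition 3.1 is a version of these known arguments. Those works concern exact representation rather than control performance.

(ii) **Memory of linear predictors.** Shang et al. (2024) note that $T_{\rm ini}$ can be lowered to the observability index, and show numerically that shorter windows predict incorrectly. Pan and Duraisamy (2020) relate the number of delays in an exact linear model to the number of Fourier modes. Counting modes does not exclude good approximate predictors, so Theorem 5.1 needs a different argument. It borrows two ideas from neural network lower bounds: composition creates fast oscillation (Telgarsky, 2016), and rapidly oscillating functions are nearly orthogonal (Shamir, 2018).

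(iii) **Limits of predictive control.** Li et al. (2019) and Yu et al. (2020) prove lower bounds in the prediction horizon for linear systems. He et al. (2026) study statistical limits of data-driven predictive control. Our plants are noiseless, and a two-step preview suffices when the model is used directly. To our knowledge, no earlier regret lower bound forces memory $d^{\Omega(n^2)}$.

Section 2 fixes the setting, and Section 3 bounds the lifted dimension. Sections 4 and 5 give the two lower bounds, and Section 6 concludes. The appendix contains the remaining proofs.

**Notation.** We write $[T]=\{1,\dots,T\}$ and $z_{a:b}=(z_a,\dots,z_b)$. The successor of $z$ is $z^+$, and $\rho(A)$ is the spectral radius. For a multi-index $\alpha$, set $a^\alpha=\prod_ja_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. Constants hidden in exponents are absolute.

## 2 Problem Setup

The plant is $z_{t+1}=f(z_t,u_t)$ with $z_t\in\mathbb R^n$ and $u_t\in\mathbb R^{n_u}$. At time $t\in[T]$, the controller sees $z_t$ and the targets $r_{t:t+W-1}$, each of norm at most one. The dynamic regret $\mathrm{Reg}_T$ is its cost
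$$\sum_{t=1}^T\|z_t-r_t\|_{Q_z}^2+\|u_t\|_R^2$$
minus the smallest cost attainable from $z_1$ in hindsight. To supply an initial trajectory, we start the plant at time $t_0=1-T_{\rm ini}$ and apply zero input before time $1$. These samples are given to the controller at no cost.

**Koopman embedding.** An embedding consists of $\psi:\mathbb R^n\to\mathbb R^{n_x}$ and matrices $A,B,C$ with $\psi(f(z,u))=A\psi(z)+Bu$ and $z=C\psi(z)$. Pai et al. (2026) take $Q_z\succeq0$ and $R\succ0$. They assume that $\psi$ is bounded on the unit ball, $(A,B)$ is stabilizable, and $(C^{\mathsf T}Q_zC,A)$ is detectable. These three conditions hold if $\psi$ is continuous and $\rho(A)<1$.

**Data-driven predictive control.** A library $H_{\rm d}$ is a matrix whose columns are input-state trajectories of length $L=T_{\rm ini}+W$. Associate with each column its input sequence and the lift of its first state. The library provides *lifted excitation* if these vectors span $\mathbb R^{n_uL+n_x}$. Such libraries exist whenever the components of $\psi$ are linearly independent. At time $t$, DDPC solves
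$$\min_{\hat u,\hat z,g}\ \sum_{i=1}^W\|\hat z_i-r_{t+i-1}\|_{Q_z}^2+\|\hat u_i\|_R^2\quad\text{s.t.}\quad H_{\rm d}\,g=(u_{t-T_{\rm ini}:t-1},\ \hat u,\ z_{t-T_{\rm ini}:t-1},\ \hat z).$$
It applies $\hat u_1$ if $t\le T-W$, and the whole sequence $\hat u$ at $t=T-W+1$. Under lifted excitation and $T_{\rm ini}\ge n_x$, it selects the same inputs as model predictive control with the true $f$ (Pai et al., 2026, Corollary 4.2).

**One-step plants.** Our lower bounds use plants with $z=(s,y)$, scalar $y$ and $u$, and
$$s^+=F(s),\qquad y^+=h(s)+u,\qquad\text{stage cost }(y_t-r_t)^2+u_t^2.\tag{1}$$
Here $r_t$ denotes the $y$-coordinate of the target. Define $h_t=h(s_t)$ and $e_t=2u_t+h_t-r_{t+1}$.

**Lemma 2.1.** *On a one-step plant, $\mathrm{Reg}_T=u_T^2+\frac12\sum_{t=1}^{T-1}e_t^2$.*

*Proof.* The inputs do not affect $h_t$, and $(y_{t+1}-r_{t+1})^2+u_t^2=\frac12(h_t-r_{t+1})^2+\frac12e_t^2$. ∎

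Thus DDPC has zero regret on these plants if $W\ge2$, $T_{\rm ini}\ge n_x$, and the library provides lifted excitation.

## 3 From Polynomial Degree to Lifted Dimension

### 3.1 An upper bound for triangular systems

For $n,d\ge2$, let $\mathcal P(n,d)$ be the class of plants whose state splits into nonempty blocks $s=(s^{(1)},\dots,s^{(J)})$ and $y$, with
$$s^{(j)+}=A_js^{(j)}+p_j(s^{(1)},\dots,s^{(j-1)}),\qquad y^+=A_yy+h(s)+B_yu.$$
The maps $p_j$ and $h$ are polynomials of degree at most $d$.

**Proposition 3.1.** *Every plant in $\mathcal P(n,d)$ has an embedding by distinct monomials with $n_x\le2^nd^{n(n-1)/2}$.*

*Proof.* Give the variables of block $j$ the weight $d^{j-1}$. The update of $s$ does not increase weighted degree. Hence the polynomials in $s$ of weighted degree at most $d^J$ form an invariant space, which contains $s$ and $h$. Its monomials, together with $y$, give an embedding.

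List the $n_s\le n-1$ coordinates of $s$ in block order. If the $i$th lies in block $j$, its exponent is at most $d^{J-j+1}\le d^{n_s-i+1}$. So $n_x\le2^{n_s}d^{n_s(n_s+1)/2}+n-n_s$, which gives the claim. ∎

### 3.2 A cascade with a large minimal embedding

Choose $a_1,\dots,a_{n-1}\in(\frac1{4n},\frac1{2n})$ whose logarithms are linearly independent over $\mathbb Q$. Consider the one-step plant in $\mathcal P(n,d)$ with $s=(w_1,\dots,w_{n-1})$ and
$$w_1^+=a_1w_1,\qquad w_k^+=a_kw_k-w_{k-1}^d\quad(2\le k<n),\qquad h(s)=w_{n-1}^d.\tag{2}$$
Let $b_d(j)$ be the number of partitions of $j$ into powers of $d$, a function studied by Mahler (1940). Define
$$T_\star=b_d(d^{n-1}),\qquad\mathcal A_k=\Big\{\alpha\in\mathbb Z_{\ge0}^{n-1}:\ \textstyle\sum_jd^{j-1}\alpha_j=d^{k-1}\Big\},\quad k\in[n].$$
These sets are disjoint, with $|\mathcal A_k|=b_d(d^{k-1})$ for $k<n$ and $|\mathcal A_n|=T_\star-1$.

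**Lemma 3.1 (Modes of the cascade).** *The plant (2) has the following properties.*

*(i) There is a polynomial change of coordinates $\phi=(\phi_1,\dots,\phi_{n-1})$ with $\phi_k\circ F=a_k\phi_k$, and there are $c_\alpha>0$, such that*
$$w_k=\sum_{\alpha\in\mathcal A_k}c_\alpha\phi^\alpha\quad(k<n),\qquad h=\sum_{\alpha\in\mathcal A_n}c_\alpha\phi^\alpha.$$

*(ii) These terms $c_\alpha\phi^\alpha$, together with $y$, form an embedding of minimal dimension. It satisfies $\rho(A)<1/(2n)$ and*
$$n^{1-n}d^{(n-1)(n-2)/2}\le T_\star\le n_x<2T_\star.$$

The minus sign in (2) makes all coefficients positive, so no mode cancels. Appendix A gives the proof.

## 4 A Sharp Threshold for Data-driven Predictive Control

### 4.1 Dynamic regret bound

**Theorem 4.1 (Sharp threshold).** *Consider the cascade (2) with any initial state. Let $T_{\rm ini}\ge1$ and $2\le W\le T$, and suppose the library provides lifted excitation for the embedding in Lemma 3.1.*

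*(i) If $T_{\rm ini}\ge T_\star$, then DDPC has zero regret for every target.*

*(ii) If $T_{\rm ini}<T_\star$, then some target in $\{-1,1\}^T$ gives $\mathrm{Reg}_T\ge c\,(T-W)$. Here $c=1/16$ if $T_{\rm ini}\le T_\star-2$. If $T_{\rm ini}=T_\star-1$, then $c>0$ depends only on the plant.*

The condition $T_{\rm ini}\ge n_x$ is therefore tight within a factor of two, although all $n$ states are measured. By Proposition 3.1, the leading term $n^2/2$ in the exponent is the largest possible on $\mathcal P(n,d)$. For $d=2$ and $n=6,8,10$, the thresholds are $202$, $27{,}338$ and $30{,}251{,}722$.

### 4.2 Dynamic regret analysis

The modes in $\mathcal A_n$ appear only in $y$, so each sample determines just one more linear combination of them. If any combination is left undetermined, the optimizer selects the value that seems to track the target for free. It then applies the wrong input. This happens even when $s_t\equiv0$ along the actual trajectory. The next result, proved in Appendix B, makes this precise.

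**Proposition 4.1 (Hidden modes).** *Suppose a one-step plant has an embedding $(\psi_0(s),h^{(1)}(s),\dots,h^{(K)}(s),y)$ with*
$$\psi_0\circ F=A_0\psi_0,\qquad s=C_0\psi_0(s),\qquad h=\textstyle\sum_ih^{(i)},\qquad h^{(i)}\circ F=\nu_ih^{(i)}.$$
*Assume the $\nu_i$ are distinct and positive, with $\bar\nu:=\sum_i\nu_i\le\frac12$. Then Theorem 4.1 holds for this plant and embedding with $T_\star=K+1$.*

*Proof of Theorem 4.1.* Let the $h^{(i)}$ be the terms $c_\alpha\phi^\alpha$ with $\alpha\in\mathcal A_n$. Their eigenvalues $a^\alpha$ are distinct. Since $|\alpha|\ge2$ and $\sum_ka_k<\frac12$, they sum to at most $\sum_{j\ge2}2^{-j}=\frac12$. Apply Proposition 4.1. ∎

For rational dynamics, no bound in terms of dimension and degree exists.

**Example 4.1.** For any integer $\ell\ge1$, consider the three-state one-step plant
$$w_1^+=\frac{w_1}2,\qquad w_2^+=\frac{w_2\,(1+4^{-\ell}w_1^2)}{3\,(1+w_1^2)},\qquad h=w_1w_2.$$
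The function $\phi=w_2/\prod_{j=0}^{\ell-1}(1+4^{-j}w_1^2)$ satisfies $\phi\circ F=\phi/3$. Let $\psi_0$ consist of $w_1$ and $\phi w_1^{2i}$ for $0\le i\le\ell$. Then $h$ is a positive combination of the functions $\phi w_1^{2i+1}$, whose eigenvalues are $4^{-i}/6$. Proposition 4.1 gives the threshold $\ell+2$. □

## 5 Performance Limits for Linear Controllers

On the cascade, the policy $u_t=r_{t+1}/2$ has bounded regret because $h_t$ decays. A different linear design might therefore seem to solve the problem. We now show that this fails in general.

**Definition 5.1.** A policy is *linear* if, for each target, $u_t$ is an affine function of $z_{t_0:t}$. The coefficients may depend on $t$, $T$, $f$, the target and offline data, but not on $z_{t_0}$.

A policy on (1) is *stable LTI of order $M$* if, for the zero target and $t\in[T-W]$, it follows
$$\eta_{t+1}=A_c\eta_t+B_cz_t,\qquad u_t=C_c\eta_t+D_cz_t,\qquad\eta_t\in\mathbb R^M,$$
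and the closed-loop matrix $A_{\rm cl}$ acting on $(y_t,\eta_t)$ has $\rho(A_{\rm cl})\le1$. The matrices are fixed, but $\eta_1$ may depend arbitrarily on $z_{t_0}$.

DDPC with a fixed library is linear whenever it is feasible, because it solves an equality-constrained least-squares problem. This remains true with quadratic penalties on $g$ and on slack variables.

### 5.1 Dynamic regret bound

Let $m=\lfloor n/4\rfloor$, $q=n-2m-2$, $D=d^{q-1}$ and $\epsilon=D^{-1/3}/m$. Let $P_d$ be the shifted Chebyshev polynomial of degree $d$ defined by $P_d(1-\cos x)=1-\cos dx$. For instance, $P_2(w)=4w-2w^2$.

The state $s$ consists of oscillators $\xi_1,\dots,\xi_m\in\mathbb C\cong\mathbb R^2$ and scalars $v,w_1,\dots,w_q$. For frequencies $\omega\in\mathbb R^m$ and damping factor $\gamma\in(0,1]$, define a one-step plant in $\mathcal P(n,d)$ by
$$\begin{gathered}\xi_j^+=\gamma e^{\mathrm i\omega_j}\xi_j,\qquad v^+=\gamma v,\qquad w_1^+=\tfrac12\Big(\epsilon\sum_j\operatorname{Re}\xi_j\Big)^2,\\ w_{k+1}^+=P_d(w_k)\quad(k<q),\qquad h(s)=v\,w_q.\end{gathered}\tag{3}$$
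The set $\mathcal S=\{|\xi_j|\le1,\ |v|\le1,\ 0\le w_k\le2\}$ is invariant, and $|h|\le2$ on it. We take initial states in $\mathcal Z=\mathcal S\times\{0\}$.

For $\gamma<1$, this plant meets the assumptions of Pai et al. (2026). Indeed, $f(0,0)=0$, so the constant monomial can be dropped from the embedding in Proposition 3.1. Every unforced trajectory tends to zero, so $A^t\psi(z)\to0$ for all $z$. The vectors $\psi(z)$ span $\mathbb R^{n_x}$, and hence $\rho(A)<1$.

**Theorem 5.1 (Lower bound for linear control).** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $d\ge2$, there exist $\omega$, $\gamma_0<1$ and an integer $N=d^{n^2/24-O(n\log n)}$ with the following property. Consider (3) with the zero target and any $T,W\ge1$ and $T_{\rm ini}\ge0$.*

*(i) If $\gamma\in[\gamma_0,1]$, every linear policy has an initial state in $\mathcal Z$ with*
$$\mathrm{Reg}_T\ge\tfrac18\min\{T-1,\ N-T_{\rm ini}\}.$$

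*(ii) If $\gamma=1$, every stable LTI policy of order $M\le\sqrt N/\ln N$ has an initial state in $\mathcal Z$ with*
$$\mathrm{Reg}_T\ge\tfrac1{12}(T-W-N).$$

Both memory bounds are tight up to the constant in the exponent. By the Cayley–Hamilton theorem, $h_t$ is a fixed linear combination of its previous $n_x$ values, which are observed through $h_\tau=y_{\tau+1}-u_\tau$. For $T_{\rm ini}\ge n_x$, this gives a stable LTI policy of order $O(n_x)$ with zero regret. Part (ii) needs $\gamma=1$, since otherwise $\sum_th_t^2<\infty$ and zero input has bounded regret.

The same plants are easy for a nonlinear policy. The following argument is the standard one for learning a noiseless linear function (Li et al., 2008).

**Proposition 5.1.** *There is a policy with $W=2$, $T_{\rm ini}=0$ and no offline data whose regret on (3) is at most $n(n+1)$. This holds for all $\omega$, $\gamma\in(0,1]$, $T$, targets, and initial states in $\mathcal Z$. The policy uses only the form (1) and the fact that $h$ is quadratic.*

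*Proof.* Let $\varphi(s)$ list the $\binom{n+1}2$ monomials of degree at most two. If $\varphi(s_t)=\sum_{\tau<t}c_\tau\varphi(s_\tau)$ for some coefficients, set $\hat h_t=\sum_{\tau<t}c_\tau h_\tau$, which equals $h_t$. Otherwise set $\hat h_t=0$. Apply $u_t=(r_{t+1}-\hat h_t)/2$ for $t<T$, and $u_T=0$. The second case occurs at most $\binom{n+1}2$ times, and each occurrence costs $h_t^2/2\le2$ by Lemma 2.1. ∎

### 5.2 Dynamic regret analysis

The chain $w_1,\dots,w_q$ turns the oscillators into a frequency-modulated signal. Each oscillator acquires $d^{\Omega(q)}$ sidebands. All $m$ oscillators share one chain, so the energy spreads over $d^{\Omega(mq)}$ frequencies using only $O(m+q)$ states.

To quantify this, let $\sigma(\theta)=\epsilon\sum_j\cos\theta_j$. Draw $\theta$ uniformly from the torus $(\mathbb R/2\pi\mathbb Z)^m$, and draw an independent uniform sign $v_0$. Use the initial state
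$$\xi_j=e^{\mathrm i\theta_j},\qquad v=v_0,\qquad w_k=P_d^{\circ(k-1)}\big(\tfrac12\sigma(\theta-k\omega)^2\big),\qquad y=0,$$
where $P_d^{\circ j}$ is the $j$-fold iterate. Let $Y_\tau(\theta)$ be the value of $w_q$ after $\tau$ steps, so that $h_{t_0+\tau}=v_0\gamma^\tau Y_\tau$. Since $\sigma^2/2=1-\cos(2\arcsin(\sigma/2))$, for $\gamma=1$ we have
$$Y_\tau=1-\Phi(\theta+(\tau-q)\omega),\qquad\Phi:=\cos\big(2D\arcsin(\sigma/2)\big).\tag{4}$$
In that case the sequence $(Y_\tau)$ is stationary.

**Lemma 5.1 (Covariance bound).** *For $n\ge n_0$ and $\gamma=1$, there are $\omega$ and $N=d^{n^2/24-O(n\log n)}$ such that $\operatorname{Cov}(Y_0,\dots,Y_N)\succeq\frac13I$.*

The proof is in Appendix C.1. Fix this $\omega$ and $N$. The covariance matrix is continuous in $\gamma$. Hence there is $\gamma_0<1$ with $\gamma^{2N}\operatorname{Cov}(Y_0,\dots,Y_N)\succeq\frac14I$ for all $\gamma\in[\gamma_0,1]$.

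A controller also sees the oscillators and every stage of the chain. The sign $v_0$ makes these measurements useless for linear prediction.

**Lemma 5.2 (Prediction error).** *Let $\hat h$ be a fixed affine function of $s_{t_0:t}$ and of the values $h_\tau$ with $\max\{t_0,t-N\}\le\tau<t$. If $\gamma=1$, then $\mathbb E(h_t-\hat h)^2\ge\frac13$. If $\gamma\in[\gamma_0,1]$ and $t-t_0\le N$, then $\mathbb E(h_t-\hat h)^2\ge\frac14$.*

*Proof.* Put $\tau=t-t_0$. The coordinates $\xi_j$ and $w_k$ never depend on $v_0$. Thus $h_t-\hat h=E_0(\theta)+v_0E_1(\theta)$, where
$$E_1=\gamma^\tau Y_\tau+\sum_{j=1}^{\min\{N,\tau\}}c_jY_{\tau-j}+c_0$$
for some constants $c_j$. Averaging over $v_0$ gives $\mathbb E(h_t-\hat h)^2\ge\operatorname{Var}E_1$. The covariance bounds above, with stationarity when $\gamma=1$, finish the proof. ∎

An LTI controller can depend on arbitrarily old samples. The next lemma, proved in Appendix C.2, reduces this to a finite window.

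**Lemma 5.3.** *Let $\mathsf a(\zeta)=\prod_{i=1}^p(1-\lambda_i\zeta)$ be a real polynomial with all $|\lambda_i|\le1$, and let $\ell=\lceil3p\ln(6p)\rceil$. There is a real polynomial $\mathsf g$ of degree at most $p(\ell-1)$ with $\mathsf g(0)=1$ and $|\mathsf g\mathsf a|^2\le2$ on the unit circle.*

*Proof of Theorem 5.1.* (i) We have $y_{t_0}=0$ and $y_{\tau+1}=h_\tau+u_\tau$. By induction, $u_t$ is an affine function of $s_{t_0:t}$ and $h_{t_0:t-1}$. Lemma 5.2 with $\hat h=-2u_t$ gives $\mathbb Ee_t^2\ge\frac14$ for $1\le t\le\min\{T-1,N-T_{\rm ini}\}$. By Lemma 2.1, the bound holds in expectation, and so it holds for some initial state.

(ii) Let $p=M+1$ and $X_t=(y_t,\eta_t)$. For $t\in[T-W]$, the difference $X_{t+1}-A_{\rm cl}X_t$ is linear in $(s_t,h_t)$. Also, $e_t-h_t$ is a fixed linear function of $(X_t,s_t)$.

Take $\mathsf a(\zeta)=\det(I-\zeta A_{\rm cl})=\sum_{j=0}^p\mathsf a_j\zeta^j$. For $p<t\le T-W$, express $\sum_j\mathsf a_je_{t-j}$ through $X_{t-p}$ and the values of $s$ and $h$ from time $t-p$ onward. The term in $X_{t-p}$ vanishes by the Cayley–Hamilton theorem. What remains is $h_t$ plus a linear function of $h_{t-p:t-1}$ and $s_{t-p:t}$.

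Now apply Lemma 5.3. For $n_0$ large, $p\ell\le4p^2\ln(6p)\le16N/\ln N\le N$. Hence for $N<t\le T-W$, the filtered error
$$\tilde e_t=\sum_j(\mathsf g\mathsf a)_j\,e_{t-j}$$
equals $h_t$ plus a linear function of $h_{t-N:t-1}$ and $s_{t-N:t}$, whatever $\eta_1$ is. By Lemma 5.2, some initial state has $\sum_{t=N+1}^{T-W}\tilde e_t^2\ge(T-W-N)/3$. Parseval's identity bounds this sum by $2\sum_{t=1}^{T-W}e_t^2$, which is at most $4\,\mathrm{Reg}_T$. ∎

## 6 Conclusion

We examined the cost of avoiding lifting functions in online tracking. On triangular polynomial systems, DDPC can require an initial trajectory of length $d^{n^2/2-O(n\log n)}$, which matches the upper bound in the leading exponent. No linear policy reduces the worst-case requirement below $d^{\Omega(n^2)}$. Since library columns are longer than the initial trajectory, these bounds also apply to the length of DDPC's offline experiments.

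Several questions remain. Theorem 5.1 is asymptotic in $n$, and we have not optimized its constant $1/24$. It does not cover $\ell_1$-regularized DDPC or libraries updated online, which give nonlinear policies. We also do not know whether Proposition 3.1 extends to all polynomial systems with an exact embedding.

## Appendix A. Proof of Lemma 3.1

Identify $\alpha$ with the partition that has $\alpha_j$ parts equal to $d^{j-1}$. For $2\le k\le n$, let $\mathcal B_k$ be the set of sums of $d$ elements of $\mathcal A_{k-1}$.

We claim that $\mathcal B_k$ consists of all partitions of $d^{k-1}$ except the one with a single part. Only one inclusion needs proof. Take a partition with at least two parts and list them in decreasing order. Each part divides both $d^{k-2}$ and the sum of the preceding parts. The partial sums therefore cannot jump over a multiple of $d^{k-2}$, so the list splits into $d$ partitions of $d^{k-2}$. In particular, $\mathcal B_n=\mathcal A_n$.

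**Part (i).** Set $\phi_1=w_1$, and suppose the expansion of $w_{k-1}$ is established. Then
$$w_{k-1}^d=\sum_{\alpha\in\mathcal B_k}\beta_\alpha\phi^\alpha,\qquad\beta_\alpha>0.$$
For $k=n$, this is the expansion of $h$. For $k<n$, each $\alpha\in\mathcal B_k$ has $|\alpha|\ge2$, so $a^\alpha<1/(4n^2)<a_k$. Define
$$c_\alpha=\frac{\beta_\alpha}{a_k-a^\alpha}>0,\qquad\phi_k=w_k-\sum_{\alpha\in\mathcal B_k}c_\alpha\phi^\alpha.$$
Since $\beta_\alpha+c_\alpha a^\alpha=a_kc_\alpha$, equation (2) gives $\phi_k\circ F=a_k\phi_k$. The definition also gives the expansion of $w_k$, with coefficient one on $\phi_k$. Finally, $\phi_k-w_k$ depends only on $w_1,\dots,w_{k-1}$, so $\phi$ is a polynomial change of coordinates.

**Part (ii).** Part (i) yields an embedding whose matrix $A$ has eigenvalues $a^\alpha$ and $0$. Its dimension is $n_x=\sum_{k=0}^{n-1}b_d(d^k)\ge T_\star$.

For any other embedding, the span of its components contains the coordinates and is invariant under composition with $f(\cdot,0)$. It therefore contains $y$, $w_k\circ F^t$ and $h\circ F^t$ for all $t\ge0$. The numbers $a^\alpha$ are distinct, so inverting a Vandermonde matrix shows that the span contains every term $\phi^\alpha$ in (i). These functions and $y$ are linearly independent, which proves minimality.

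Every finite nonempty set $\mathcal A\subset\mathbb Z^{n-1}$ satisfies $|\mathcal A+\mathcal A|\ge2|\mathcal A|-1$. Thus $b_d(d^k)=1+|\mathcal B_{k+1}|\ge2b_d(d^{k-1})$ for $k\in[n-1]$, and so $n_x<2T_\star$.

For the lower bound, choose for each $j\in[n-1]$ any number of parts $d^j$ between $0$ and $d^{n-1-j}/n$. Complete the partition of $d^{n-1}$ with ones. This gives at least $\prod_{j=1}^{n-1}(d^{n-1-j}/n)=n^{1-n}d^{(n-1)(n-2)/2}$ distinct partitions. ∎

## Appendix B. Proof of Proposition 4.1

**The feasible set.** A trajectory of the lifted linear system is a linear function of its inputs and initial lifted state. Under lifted excitation, the range of $H_{\rm d}$ therefore consists of all length-$L$ trajectories $(u,Cx)$ of that system, with arbitrary initial $x$.

Compare such a trajectory with the true one, starting at time $t-T_{\rm ini}$. Perturbing the coordinates $h^{(i)}$ adds a sequence $\delta_j=\sum_i\beta_i\nu_i^j$ to $h_{t-T_{\rm ini}+j}$, with arbitrary $\beta\in\mathbb R^K$. The past values of $y$ are matched exactly when the initial $y$ is unchanged and
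$$\delta_j=0\qquad(0\le j\le T_{\rm ini}-2).\tag{5}$$
Perturbations of $\psi_0$ affect neither $y$ nor the cost. So $\hat u$ is free, and the feasible predictions are
$$\hat y_1=y_t+\chi_1,\qquad\hat y_{i+1}=h_{t+i-1}+\hat u_i+\chi_{i+1},\qquad\chi_i:=\delta_{T_{\rm ini}+i-2},$$
with $\delta$ subject to (5).

**The applied input.** For fixed $\chi$, the optimal inputs are $\hat u_i=(r_{t+i}-h_{t+i-1}-\chi_{i+1})/2$ for $i<W$, and $\hat u_W=0$. If $T_{\rm ini}\ge K+1$, then (5) forces $\beta=0$, because the $\nu_i$ are distinct. Lemma 2.1 then proves (i).

In general, the remaining objective is $\frac12\|\tilde\chi-V_t\|^2$, where
$$\tilde\chi=(\sqrt2\chi_1,\chi_2,\dots,\chi_W),\qquad V_t=\big(\sqrt2(r_t-y_t),\ r_{t+1}-h_t,\ \dots,\ r_{t+W-1}-h_{t+W-2}\big).$$
The feasible $\tilde\chi$ form a subspace that does not depend on $t$. Let $\Pi$ be the orthogonal projection onto it. Then $e_t=-(\Pi V_t)_2$ for $t\le T-W+1$.

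**The regret.** For $t\ge2$, we have $r_t-y_t=(r_t-h_{t-1}-e_{t-1})/2$. With $\kappa=\Pi_{21}/\sqrt2$, it follows for $2\le t\le T-W+1$ that
$$e_t-\kappa e_{t-1}=-\kappa(r_t-h_{t-1})-\sum_{i=2}^W\Pi_{2i}(r_{t+i-1}-h_{t+i-2}).$$
Let the targets be independent uniform signs. The sequence $h_t$ is deterministic, so the right side has variance at least $\frac12\sum_i\Pi_{2i}^2=\frac12\Pi_{22}$. Moreover, $\Pi_{21}^2\le\Pi_{22}-\Pi_{22}^2\le\frac14$, so $(1+|\kappa|)^2\le2$. The triangle inequality and Lemma 2.1 give
$$\tfrac12\Pi_{22}(T-W)\le\sum_{t=2}^{T-W+1}\mathbb E(e_t-\kappa e_{t-1})^2\le2\sum_{t=1}^{T-W+1}\mathbb Ee_t^2\le4\,\mathbb E\,\mathrm{Reg}_T.$$
Some target thus has regret at least $\Pi_{22}(T-W)/8$.

**A lower bound on $\Pi_{22}$.** Every nonzero feasible $\tilde\chi$ gives $\Pi_{22}\ge\chi_2^2/\|\tilde\chi\|^2$. For $p\in[K]$, define $\delta$ by
$$\sum_{j\ge0}\delta_j\zeta^j=\frac{\zeta^{p-1}}{\prod_{i=1}^p(1-\nu_i\zeta)}.$$
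By partial fractions, $\delta_j$ is a linear combination of the $\nu_i^j$. It vanishes for $j<p-1$, and $\delta_{p-1}=1$. The later terms are nonnegative and sum to at most $(1-\bar\nu)^{-1}-1\le1$.

If $T_{\rm ini}\le K-1$, take $p=T_{\rm ini}+1$. Then $\chi_1=0$, $\chi_2=1$ and $\|\tilde\chi\|^2\le2$, which gives $c=1/16$. If $T_{\rm ini}=K$, take $p=K$. Then $\chi_1=1$, $\chi_2=\bar\nu$ and $\|\tilde\chi\|^2\le3$, which gives $c=\bar\nu^2/24$. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Lemma 5.1

We use the Bessel function $J_0(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ix\cos\vartheta}d\vartheta$ and the classical bound $J_0(x)^2\le\min\{1,2/(\pi|x|)\}$ (Szegő, 1975, Theorem 7.31.2). A hat denotes Fourier coefficients on the torus.

**Step 1: approximation.** Put $\beta=D\epsilon=D^{2/3}/m$, which tends to infinity with $n$, uniformly in $d\ge2$. Let
$$\Phi_0(\theta)=\cos(D\sigma(\theta))=\cos\Big(\beta\sum_j\cos\theta_j\Big).$$
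We have $|\arcsin x-x|\le|x|^3/5$ for $|x|\le\frac12$, and $|\sigma|\le D^{-1/3}\le1$. Hence
$$|\Phi-\Phi_0|\le D|\sigma|^3/20\le1/20.$$
Also, $\operatorname{Var}\Phi_0=\frac12+\frac12J_0(2\beta)^m-J_0(\beta)^{2m}\ge0.49$ for $n\ge n_0$. It follows that $\operatorname{Var}\Phi\ge(0.7-0.05)^2>0.42$.

**Step 2: the spectrum of $\Phi_0$.** The autocorrelation of $\vartheta\mapsto e^{\mathrm i\beta\cos\vartheta}$ at shift $x$ is $J_0(2\beta\sin(x/2))$. By Parseval's identity, the fourth powers of the moduli of this function's Fourier coefficients sum to
$$\frac1\pi\int_0^\pi J_0(2\beta\sin(x/2))^2dx\le\frac1\pi\int_0^\pi\min\Big\{1,\frac1{\beta x}\Big\}dx=\frac{1+\ln(\pi\beta)}{\pi\beta}=:\Delta.$$
Here we used $\sin(x/2)\ge x/\pi$. Since $\Phi_0$ is the real part of $\prod_je^{\mathrm i\beta\cos\theta_j}$, the triangle inequality in $\ell^4$ gives $\sum_{k\in\mathbb Z^m}|\hat\Phi_0(k)|^4\le\Delta^m$.

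**Step 3: the spectrum of $\Phi$.** Let $\mathcal K=\{k\ne0:|\hat\Phi(k)|\le2|\hat\Phi_0(k)|\}$. Every nonzero $k\notin\mathcal K$ satisfies $|\hat\Phi(k)|\le2|\hat\Phi(k)-\hat\Phi_0(k)|$. These indices therefore contribute at most $4/20^2=0.01$ to $\operatorname{Var}\Phi$. Thus
$$\sum_{k\in\mathcal K}|\hat\Phi(k)|^2\ge\frac25,\qquad\sum_{k\in\mathcal K}|\hat\Phi(k)|^4\le16\Delta^m.$$

**Step 4: choice of frequencies.** Define
$$\Gamma(\tau)=\sum_{k\in\mathcal K}|\hat\Phi(k)|^2e^{\mathrm i\tau\langle k,\omega\rangle},\qquad N=\big\lfloor\Delta^{-m/2}/120\big\rfloor.$$
Draw $\omega$ uniformly from the torus. For each integer $\tau\ne0$, the characters in this sum are orthonormal, so $\mathbb E_\omega|\Gamma(\tau)|^2\le16\Delta^m$. By the Cauchy–Schwarz inequality, some $\omega$ satisfies
$$\sum_{\tau=1}^N|\Gamma(\tau)|\le4N\Delta^{m/2}\le\frac1{30}.$$
For this $\omega$ and any $c\in\mathbb R^{N+1}$, equation (4) gives
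$$\begin{aligned}\operatorname{Var}\Big(\sum_{\tau=0}^Nc_\tau Y_\tau\Big)&=\sum_{k\ne0}|\hat\Phi(k)|^2\Big|\sum_\tau c_\tau e^{\mathrm i\tau\langle k,\omega\rangle}\Big|^2\\&\ge\sum_{\tau,\tau'}c_\tau c_{\tau'}\Gamma(\tau-\tau')\ \ge\ \Big(\frac25-\frac2{30}\Big)\|c\|^2=\frac13\|c\|^2.\end{aligned}$$

Finally, $\log_d(1/\Delta)=\frac23(q-1)-O(\log n)$ uniformly in $d\ge2$. Since $m=n/4-O(1)$ and $q=n/2-O(1)$, we obtain $\log_dN=n^2/24-O(n\log n)$. ∎

### C.2 Proof of Lemma 5.3

Let $\kappa=e^{-1/(3p)}$, so that $\kappa^\ell\le1/(6p)$. Define
$$\mathsf g(\zeta)=\prod_{i=1}^p\sum_{j=0}^{\ell-1}(\kappa\lambda_i\zeta)^j.$$
This polynomial is real, because the nonreal $\lambda_i$ come in conjugate pairs. It has the required degree and constant term. For complex $x$ with $|x|\le1$,
$$|1-\kappa x|^2-\kappa|1-x|^2=(1-\kappa)(1-\kappa|x|^2)\ge0.$$
Therefore, on the unit circle,
$$|\mathsf g(\zeta)\mathsf a(\zeta)|^2=\prod_{i=1}^p\frac{|1-\lambda_i\zeta|^2}{|1-\kappa\lambda_i\zeta|^2}\,\big|1-(\kappa\lambda_i\zeta)^\ell\big|^2\le\kappa^{-p}(1+\kappa^\ell)^{2p}\le e^{2/3}<2.\qquad∎$$
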